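# Exact Algorithms for Long Matrix Products Pay for Small Fields, and Polynomial Order One Removes the Cost up to a Constant Factor

Claude

*Autonomous unpublished manuscript*

**Abstract** — Let $2\le m\le n$. A bilinear algorithm for multiplication of $n\times m$ and $m\times N$ matrices needs at least $n$ multiplications per column of the result. We call the number of further multiplications per column its excess. We determine the least excess as $N\to\infty$, within absolute constant factors, for every field and every polynomial order. For exact algorithms over a field of $q$ elements it is $\Theta(n^{1/q}m^{1-1/q})$. For exact algorithms with integer coefficients it is $\Theta(\sqrt{nm})$. For approximate (APA) algorithms it is $\Theta(m)$, and this is attained at polynomial order one with coefficients $0,\pm1,\pm x,\pm x^{-1}$. We also show that, over an infinite field, no finite set of coefficients gives shortest exact algorithms for all matrix sizes.

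## INTRODUCTION

Fast matrix multiplication began with Strassen's exact algorithm [1]. Ten years later Bini et al. [2] allowed the coefficients to depend on a small parameter $x$. Algorithms of both kinds are now sought by computer and then reduced to a few simple coefficients. For example, Smirnov's algorithm of length 46 for $4\times4$ matrices has polynomial order three, and its polynomials have coefficients $\pm1$ [3].

This practice raises two questions. How much length is lost by restricting the coefficients, and how much is recovered by raising the polynomial order? We answer both, up to constant factors in the excess, for products in which one dimension is very large.

**Definition.** Let $\gamma^t_{ik},\alpha^t_{ij},\beta^t_{jk}$, $t=1,\dots,T$, be Laurent polynomials in $x$ over a field $F$. They form an approximate algorithm of length $T$ for the product of an $n\times m$ matrix $A$ and an $m\times N$ matrix $B$ if

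$$\sum_{t=1}^T\gamma^t\Big(\sum_{i,j}\alpha^t_{ij}a_{ij}\Big)\Big(\sum_{j,k}\beta^t_{jk}b_{jk}\Big)=AB+O(x).$$

The algorithm has *polynomial order* at most $h$ if every tensor $x^h\gamma^t\otimes\alpha^t\otimes\beta^t$ is polynomial in $x$. It is *exact* if its coefficients are constants. Its *excess* is $T/N-n$.

An algorithm of order zero becomes exact at $x=0$. The least length at order at most $h$ is subadditive in $N$. Hence the least excess tends, as $N\to\infty$, to its infimum over $N$. We denote this limit by $E_h(n,m)$. Throughout the paper, $2\le m\le n$.

**Theorem 1.** *Over a finite field of $q$ elements,*

$$\tfrac16\,n^{1/q}m^{1-1/q}\ \le\ E_0(n,m)\ \le\ 3\,n^{1/q}m^{1-1/q}.$$

*The lower bound holds for the excess of every exact algorithm, for every $N$.*

**Theorem 2.**

*(a) For some $N$ there is an exact algorithm with coefficients $0,\pm1$ and excess at most $m+3.5\sqrt{nm}$.*

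*(b) For some $N$ there is an algorithm of polynomial order one with coefficients $0,\pm1,\pm x,\pm x^{-1}$ and excess at most $14m$.*

*(c) Every approximate algorithm, of any order and for any $N$, has excess at least $2m/9$.*

*The algorithms in (a) and (b) are identities over the integers. Part (c) holds over every field.*

An exact integer algorithm can be reduced modulo 2, so its excess is at least $\sqrt{nm}/6$. For integer coefficients, the step from order zero to order one therefore changes the least excess by a factor $\Theta(\sqrt{n/m})$. All higher orders together gain at most an absolute constant factor more.

A polynomial loss remains even if only the coefficients $\alpha$ are restricted.

**Theorem 3.** *Over any field and for any $N$, an exact algorithm whose coefficients $\alpha^t_{ij}$ take at most $\sigma$ distinct values has excess at least $\tfrac12\big(n^{1/(2\sigma-1)}-1\big)$.*

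For $m=2$, the algorithms of Hopcroft and Kerr [4] have excess about $n/2$, and Brockett and Dobkin [5] obtained excess $o(n)$. Lotti and Romani [6] studied long products at the level of exponents. Lee [7] proved that sufficiently thin products have rank proportional to the size of their largest matrix, over every field. The closest lower bounds are those of Tsyganov et al. [8] and Yang [9]. For $m=2$ and $N\ge n\ge4$, Yang proves $T\ge(n+2)N+n-3$ over every field, which gives $E_0(n,2)\ge2$. Theorem 1 replaces this constant by the correct power of $n$ for each finite field.

The proofs borrow several ideas. The use of words with one distinguished position is related to the product constructions in [6, 10, 11]. Reusing the surplus products of an algorithm by approximation goes back to Schönhage [10] and to Coppersmith and Winograd [12]. Lemma 5 is Petridis's proof of Plünnecke's inequality [13], written for dimensions; such linear versions were developed by Lecouvey [14]. Theorem 2(c) is a simple application of the Koszul flattenings of Landsberg and Ottaviani [15].

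## ALGORITHMS

An exact algorithm with products indexed by a finite set $\Omega$ is a triple of linear maps

$$\alpha:F^{n\times m}\to F^\Omega,\qquad \beta:F^{m\times N}\to F^\Omega,\qquad \gamma:F^\Omega\to F^{n\times N}$$

such that

$$\gamma\big(\alpha(A)\beta(B)\big)=AB. \tag{1}$$

Functions on $\Omega$ are multiplied pointwise.

If all the functions $\alpha(A)\beta(B)$ lie in a subspace of dimension $T$, then there is an exact algorithm of length $T$. Indeed, the values at some $T$ points determine each function of this subspace linearly, so the other products can be omitted.

### Exact algorithms

**Proposition 4.** *If $F$ has at least $q\ge2$ elements and $0<\lambda\le1$, then*

$$E_0(n,m)\le \frac m\lambda+2\sqrt{nm\,\lambda^{q-2}}. \tag{2}$$

*Proof.* By continuity we may assume $\lambda<1$. Put $\mu=nm$ and choose a set $Z$ of $q-1$ nonzero elements of $F$. Let $\Omega_0$ consist of the points

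$$(i,j,z),\qquad (i,0),\qquad (0,j)\qquad(1\le i\le n,\ 1\le j\le m,\ z\in Z).$$

We define three families of functions on $\Omega_0$, called *letters*. Each letter is zero at all points not mentioned.

- $u_i$ equals $-1$ at $(i,0)$.
- $v_j$ equals $1$ at $(0,j)$ and at $(i,j,z)$ for all $i,z$.
- $w_{ije}$, for $0\le e\le q-2$, equals $z^{e+1}$ at $(i,j,z)$. If $e=0$, it also equals $1$ at $(i,0)$.

The letters form a basis of $F^{\Omega_0}$. The values at the points $(0,j)$ determine the coefficients of the $v_j$. Vandermonde systems then determine those of the $w_{ije}$, and the values at $(i,0)$ determine those of the $u_i$.

Let $f_A$ equal $za_{ij}$ at $(i,j,z)$ and zero at the other points. Then

$$f_Av_j=\sum_i a_{ij}(w_{ij0}+u_i),\qquad f_Aw_{ije}=a_{ij}w_{i,j,e+1}\quad(e<q-2). \tag{3}$$

The remaining product $f_Aw_{i,j,q-2}$ is a linear combination of $u_i$ and $w_{ij0},\dots,w_{i,j,q-2}$.

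Fix integers $k\ge2$ and $D\ge0$, and put $\Omega=\Omega_0^k$. A word $g_1\dots g_k$ of letters denotes the function $g_1(t_1)\cdots g_k(t_k)$. The words form a basis of $F^\Omega$. The *weight* of a word is the sum of the indices $e$ of its $w$-letters.

We index the columns of $B$ by the words $c$ that have one blank position, $k-1$ $w$-letters, and weight at most $D$. Write $c[g]$ for the result of putting $g$ in the blank. Define

$$\alpha(A)(t_1,\dots,t_k)=\sum_{l=1}^k f_A(t_l),\qquad \beta(B)=\sum_{j,c}b_{jc}\,c[v_j].$$

Let the entry $(i,c)$ of $\gamma(f)$ be the coefficient of the word $c[u_i]$ in $f$.

The product $\alpha(A)\,c[v_j]$ is a sum of $k$ terms, in each of which one letter is multiplied by $f_A$. If this letter is $v_j$, then (3) gives $\sum_i a_{ij}(c[w_{ij0}]+c[u_i])$. All other terms consist of words that still contain $v_j$, and $\gamma$ annihilates them. This proves (1).

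Let $M_k(D)$ be the number of vectors in $\{0,\dots,q-2\}^k$ with sum at most $D$; it is zero for $D<0$. Then $N=k\mu^{k-1}M_{k-1}(D)$. Only the following words can occur in $\alpha(A)\beta(B)$.

| Letters other than $w$ | Weight at most | Number of words |
|---|---|---|
| one $u$ | $D$ | $nN$ |
| none | $D$ | $\mu^kM_k(D)$ |
| one $v$ | $D+1$ | $km\mu^{k-1}M_{k-1}(D+1)$ |
| one $u$ and one $v$ | $D-q+2$ | $k(k-1)\mu^{k-1}M_{k-2}(D-q+2)$ |

In the last row, the letter $u$ has replaced a letter of weight $q-2$. There is an exact algorithm whose length is the sum of these four numbers. Consequently,

$$E_0\,M_{k-1}(D)\le\frac\mu kM_k(D)+mM_{k-1}(D+1)+(k-1)M_{k-2}(D-q+2). \tag{4}$$

Put $G=1+\lambda+\dots+\lambda^{q-2}$, so that $(1-\lambda)\sum_{D\ge0}M_k(D)\lambda^D=G^k$. Multiply (4) by $(1-\lambda)\lambda^D$, sum over $D\ge0$, and divide by $G^{k-1}$. This gives

$$E_0\le\frac{\mu G}k+\frac m\lambda+\frac{(k-1)\lambda^{q-2}}G.$$

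Take $k=\lceil G\sqrt{\mu\lambda^{2-q}}\,\rceil$, which is at least 2. The first and third terms are then each at most $\sqrt{\mu\lambda^{q-2}}$. ∎

The choice $\lambda=(m/n)^{1/q}$ gives the upper bound of Theorem 1. Over an infinite field we can let $q\to\infty$ and then $\lambda\to1$, which gives

$$E_0(n,m)\le m. \tag{5}$$

### Coefficients $0,\pm1$

*Proof of Theorem 2(a).* Use the preceding construction with $q=2$, $Z=\{1\}$ and $k=\lfloor\sqrt\mu\rfloor\ge2$. Abbreviate $w_{ij0}$ to $w_{ij}$. Abbreviate the point $(i,j,1)$ to $(i,j)$, and call such points *pairs*. If brackets denote evaluation at a point, the basis dual to the letters is

$$v_j^*=[0,j],\qquad w_{ij}^*=[i,j]-[0,j],\qquad u_i^*=\sum_jw_{ij}^*-[i,0].$$

Both bases have coordinates $0,\pm1$, and so do their tensor powers. Hence the construction is valid over the integers, and all coefficients $\beta$ and $\gamma$ are $0,\pm1$.

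Keep only the columns whose $k-1$ letters are distinct. Then $N=k(\mu)_{k-1}$, where $(\mu)_l=\mu(\mu-1)\cdots(\mu-l+1)$.

Consider a point $t\in\Omega_0^k$. If $\gamma^t_{ic}\ne0$, a coordinate of type $(i',0)$ can occur only at the blank of $c$. If $\beta^t_{jc}\ne0$, a coordinate of type $(0,j')$ can occur only at the blank of $c$. In both cases the pairs outside the blank match the letters of $c$, so they are distinct. Thus every point with $\beta^t\ne0$ and $\gamma^t\ne0$ belongs to one of the following classes, and we omit all other points.

| Class | Coordinates | Number of points |
|---|---|---|
| 1 | one $(i,0)$, and distinct pairs | $nN$ |
| 2 | one $(0,j)$, and distinct pairs | $mN$ |
| 3 | one $(i,0)$, one $(0,j)$, and distinct pairs | $k(k-1)\mu\,(\mu)_{k-2}$ |
| 4 | distinct pairs only | $(\mu)_k$ |
| 5 | pairs only, with exactly one repetition | $\binom k2(\mu)_{k-1}$ |

The coefficient $\alpha^t_{ij}$ counts the occurrences of $(i,j)$ in $t$. It is 0 or 1 outside class 5. In class 5, write $\alpha^t=\alpha'+\alpha''$ with $0/1$ matrices $\alpha',\alpha''$, and replace the term by the three terms

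$$(\alpha',\beta^t,\gamma^t),\qquad(\alpha'',\beta^t,\gamma^t),\qquad(0,\beta^t,-\gamma^t).$$

The last term does not affect the result, but it is needed in the next proof. The length is now $T=(n+m+\delta)N$, where

$$\delta=\frac{(k-1)\mu}{\mu-k+2}+\frac{\mu-k+1}k+\frac32(k-1).$$

Since $k^2\le\mu<(k+1)^2$, the first term is at most $k$ and the second is at most $k+3/2$. Hence $\delta\le3.5\sqrt{nm}$. ∎

### Polynomial order one

*Proof of Theorem 2(b).* Write the algorithm just constructed as

$$PXQ=\hat A.$$

Here $P$ has columns $\gamma^t$, $Q$ has rows $\beta^t$, $X$ is the diagonal matrix with diagonal $\alpha(A)$, and $\hat A$ is the matrix of $B\mapsto AB$. The algorithm has three further properties.

1. $PQ=0$. Indeed, $\gamma$ annihilates every word $c[v_j]$, and the omissions and replacements above preserve $\sum_t\gamma^t\otimes\beta^t$.
2. The columns of $P$ in class 1 form $-I_{nN}$, up to order.
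3. The rows of $Q$ in class 2 form $I_{mN}$, up to order.

In a suitable order of the products, $P=(-I\ \ P_0)$. Put $J=\binom{P_0}{I}$ and $J'=(0\ \ I)$. In another order, $Q=\binom{I}{Q_0}$. Put $H=(-Q_0\ \ I)$ and $H'=\binom0I$. Returning to one common order, we have matrices with entries $0,\pm1$ such that

$$PJ=0,\qquad J'J=I_{T-nN},\qquad HQ=0,\qquad HH'=I_{T-mN}.$$

The new algorithm has $T^2$ products. Its diagonal matrix is

$$\mathcal X=X\otimes I-I\otimes X.$$

The forms on this diagonal have coefficients $0,\pm1$, because those of $X$ have coefficients $0,1$. Put

$$P_1=P\otimes H,\qquad P_2=-J'\otimes P,\qquad Q_1=Q\otimes H',\qquad Q_2=J\otimes Q.$$

Then

$$\begin{aligned}
P_1\mathcal XQ_1&=PXQ\otimes HH'-PQ\otimes HXH'=\hat A\otimes I,\\
P_2\mathcal XQ_2&=-J'XJ\otimes PQ+J'J\otimes PXQ=I\otimes\hat A,\\
P_1\mathcal XQ_2&=PXJ\otimes HQ-PJ\otimes HXQ=0.
\end{aligned}$$

Therefore

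$$\begin{pmatrix}P_1\\xP_2\end{pmatrix}\mathcal X\begin{pmatrix}Q_1&x^{-1}Q_2\end{pmatrix}
=\begin{pmatrix}\hat A\otimes I&0\\x\,P_2\mathcal XQ_1&I\otimes\hat A\end{pmatrix}. \tag{6}$$

This is an approximate algorithm of order one with the stated coefficients. It multiplies $A$ by

$$N'=N(T-mN)+N(T-nN)=N^2(n+m+2\delta)$$

columns. Its length per column is

$$\frac{T^2}{N'}=\frac{(n+m+\delta)^2}{n+m+2\delta}=n+m+\frac{\delta^2}{n+m+2\delta}\le n+m+12.25\,m.\qquad∎$$

## LOWER BOUNDS

For subspaces $L,V$ of a commutative algebra, $LV$ denotes the span of all products of an element of $L$ and an element of $V$.

**Lemma 5.** *Let $L$ and $V\ne0$ be finite-dimensional subspaces of a commutative $F$-algebra. There are a nonzero subspace $W\subseteq V$ and a number $0\le\rho\le\dim LV/\dim V$ such that*

$$\dim L^dW\le\rho^d\dim W\qquad\text{for all }d\ge1.$$

*Proof.* Choose a nonzero $W\subseteq V$ that minimizes $\rho=\dim LW/\dim W$. We claim that any elements $c_1,\dots,c_l$ of the algebra satisfy

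$$\dim\sum_{i\le l}c_iLW\le\rho\,\dim\sum_{i\le l}c_iW. \tag{7}$$

Use induction on $l$, starting from $l=0$. Put $W_0=\{w\in W:c_lw\in\sum_{i<l}c_iW\}$. Adding $c_l$ raises the dimension on the right by exactly $\dim W-\dim W_0$. By commutativity, $c_lLW_0\subseteq\sum_{i<l}c_iLW$. So the dimension on the left rises by at most

$$\dim LW-\dim LW_0\le\rho(\dim W-\dim W_0),$$

where we used the minimality of $\rho$. This proves (7). Taking the $c_i$ to span $L^d$ gives $\dim L^{d+1}W\le\rho\dim L^dW$. ∎

### Exact algorithms

We apply the lemma after adjoining an element $\varepsilon$ with $\varepsilon^2=0$. A short algorithm then gives two subspaces with a small product. A polynomial that vanishes on the coefficients recovers many independent outputs from a bounded power of one of them.

*Proof of the lower bound in Theorem 1, and of Theorem 3.* Take an exact algorithm (1) with $|\Omega|=T$ and excess $\Delta$. The map $\gamma$ is surjective, so its kernel $K$ has dimension $T-nN=\Delta N$.

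Fix an integer $1\le s\le m/2$ and put $r=\lfloor n/s\rfloor$. For $1\le i\le r$ and $j=1,2$, let $A_{ij}$ be the $n\times m$ matrix whose $s\times s$ block in position $(i,j)$ is the identity, with zeros elsewhere. For $Y\in F^{s\times N}$, let $B_j(Y)$ be the $m\times N$ matrix whose $j$-th block of $s$ rows is $Y$, with zeros elsewhere. Then

$$A_{i1}B_2(Y)=0,\qquad A_{i1}B_1(Y)=A_{i2}B_2(Y), \tag{8}$$

and the last matrix has $Y$ in its $i$-th block of rows and zeros elsewhere.

In the commutative algebra $F^\Omega[\varepsilon]/(\varepsilon^2)$, put

$$\xi_i=\alpha(A_{i1})+\varepsilon\,\alpha(A_{i2}),\qquad \eta(Y)=\beta(B_2(Y))-\varepsilon\,\beta(B_1(Y)).$$

Let $L$ be the span of $\xi_1,\dots,\xi_r$, and let $V$ be the image of $\eta$. By (1), $\beta$ is injective, so $\dim V=sN$. We have

$$\xi_i\eta(Y)=\alpha(A_{i1})\beta(B_2(Y))+\varepsilon\big[\alpha(A_{i2})\beta(B_2(Y))-\alpha(A_{i1})\beta(B_1(Y))\big].$$

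By (1) and (8), both coefficients lie in $K$. Thus $LV\subseteq K+\varepsilon K$, and

$$\dim LV\le 2\Delta N. \tag{9}$$

Suppose that $g\in F[z]$ satisfies $g(c)=0$ and $g'(c)=1$ for every value $c$ of every function $\alpha(A_{i1})$. Then $g(\xi_i)=\varepsilon\,\alpha(A_{i2})$, so

$$g(\xi_i)\eta(Y)=\varepsilon\,\alpha(A_{i2})\beta(B_2(Y)).$$

Apply $\gamma$ to the coefficient of $\varepsilon$ in $\sum_ig(\xi_i)\eta(Y_i)$. The first $r$ blocks of rows of the result are $Y_1,\dots,Y_r$. Hence every subspace $W\subseteq V$ satisfies

$$\dim\sum_{i=1}^r g(\xi_i)W=r\dim W. \tag{10}$$

*Theorem 1.* Take $g(z)=z-z^q$, whose derivative is 1, and take $s=\lfloor m/2\rfloor$. Let $W$ and $\rho$ be given by Lemma 5. By (9), $\rho\le2\Delta/s$. The space in (10) lies in $LW+L^qW$, so

$$r\le\rho+\rho^q.$$

Since $n/s\ge2$, we have $r\ge2$ and $r\ge2n/(3s)$. The first inequality forces $\rho\ge1$, and therefore $2\rho^q\ge r$. Using $s\ge m/3$, we obtain

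$$\Delta\ge\frac{s\rho}2\ge\frac s2\Big(\frac n{3s}\Big)^{1/q}\ge\frac16\,n^{1/q}m^{1-1/q}.$$

*Theorem 3.* Take $s=1$, so that $r=n$ and the values of $\alpha(A_{i1})$ are the coefficients $\alpha^t_{i1}$. Hermite interpolation gives a suitable $g$ of degree at most $2\sigma-1$. Apply Lemma 5 to $L'=L+F\cdot1$. By (9), $\dim L'V\le(2\Delta+1)N$. The space in (10) lies in $(L')^{2\sigma-1}W$. Hence $n\le(2\Delta+1)^{2\sigma-1}$. ∎

### Approximate algorithms

*Proof of Theorem 2(c).* Put $s=\lfloor m/2\rfloor$ and $r=\lceil n/s\rceil$. Let $U$ be the space of linear forms in variables $y_0,\dots,y_r$. Specialize $A$ to a block diagonal matrix with $s$ blocks, each having two columns and at most $r$ rows. The $i$-th row of each block is $(y_{i-1},y_i)$. If $m$ is odd, the last column of $A$ is zero. Define

$$\Phi:U^{n\times N}\to(\Lambda^2U)^{m\times N},\qquad \Phi(\omega)_{jk}=\sum_i\omega_{ik}\wedge a_{ij}.$$

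This map is injective. It suffices to check one block and one column. Write $\omega_i=\sum_lc_{il}y_l$, and extend $c_{il}$ by zero to all integer indices. The equations

$$\sum_i\omega_i\wedge y_i=0,\qquad\sum_i\omega_i\wedge y_{i-1}=0$$

give $c_{il}=c_{li}$ and $c_{i+1,l}=c_{l+1,i}$. Thus $c_{i+1,l}=c_{i,l+1}$ for all $i,l$. A finitely supported array with this property is zero. So $\Phi$ has rank $(r+1)nN$.

To the $t$-th term of the algorithm associate the map

$$\omega\mapsto\Big(\beta^t_{jk}\,\Big(\sum_{i,k'}\gamma^t_{ik'}\omega_{ik'}\Big)\wedge\sum_{i,j'}\alpha^t_{ij'}a_{ij'}\Big)_{j,k}.$$

Its rank over $F(x)$ is at most $r$, because exterior multiplication by a fixed element of $U\otimes F(x)$ has rank at most $r$. The sum of these $T$ maps is $\Phi+O(x)$, whose rank is at least that of $\Phi$. Therefore $rT\ge(r+1)nN$. Since $r\le3n/(2s)$, the excess is at least $n/r\ge2s/3\ge2m/9$. ∎

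## DISCUSSION

The bounds on the least excess as $N\to\infty$, for $2\le m\le n$, are as follows.

| Algorithms | Lower bound | Upper bound |
|---|---|---|
| exact, integer coefficients | $\sqrt{nm}/6$ | $m+3.5\sqrt{nm}$ |
| exact, field of $q$ elements | $n^{1/q}m^{1-1/q}/6$ | $3n^{1/q}m^{1-1/q}$ |
| exact, infinite field | $2m/9$ | $m$ |
| order $h\ge1$, any field or the integers | $2m/9$ | $14m$ |

They have three consequences for the search for exact algorithms. In each, $m\ge2$ is fixed, $n$ is sufficiently large, and $N$ is sufficiently large in terms of $n$.

1. *Matrix multiplication distinguishes all finite fields.* If $F$ is finite and $|F|<|F'|$, the shortest algorithm over $F$ is strictly longer than the shortest one over $F'$, whatever their characteristics. This follows from Theorem 1 and (5).

2. *No finite set of coefficients suffices.* Over an infinite field, (5) shows that a shortest algorithm has excess at most $2m$. By Theorem 3, its coefficients cannot all belong to a finite set chosen in advance.

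3. *Every prime eventually occurs in a denominator.* If a prime $p$ divides no denominator of a shortest rational algorithm, reduction modulo $p$ gives $\frac m6(n/m)^{1/p}\le2m$. Hence every prime $p<\log_{12}(n/m)$ divides some denominator.

The approximate algorithm (6) comes within a constant factor of the least excess with monomial coefficients alone. Its error is exactly linear in $x$. Over the reals, its sum of squared residuals in Brent's equations, the objective function of [3], is therefore a constant multiple of $x^2$.

The lower bounds hold for every $N$. For example, an exact integer algorithm for $n\times2$ and $2\times n$ matrices has length at least $n^2+\frac{\sqrt2}{6}n^{3/2}$. The constructions need very long matrices: those of Theorem 2 use $N=\exp(O(\sqrt{nm}\log nm))$. They do not improve the known algorithms for small square matrices.

The unbounded gain from approximation concerns the excess, and we claim no unbounded ratio of total lengths. We also do not determine the constants. In particular, we leave open whether shortest approximate algorithms for matrix multiplication need unbounded polynomial order.
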